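# Auditing Calibration and Equality of Opportunity under Unmeasured Confounding: The Doubly Robust Remainder Is Not Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the mean outcome sensitivity model of Rambachan, Coston and Kennedy, the sharp bounds on one performance measure of a risk score can be estimated with error $n^{-1/2}+R$, where $R$ is the product of two nuisance errors. We ask how far this extends to testing whether any admissible confounding would make the score calibrated, or make it satisfy equality of opportunity. We consider a score with a large number $k$ of levels, outcome regression bounds of fixed positive width, overlap and positivity conditions, and a known bound $R$. With $r=\sqrt{k/(n\log k)}$, the smallest detectable violation has worst-case order

$$\min\Big\{1,\ R+r^2+\frac{r}{\min\{\log k,\ \log(e+r/R)\}}\Big\}$$

for both properties and for all $n$ and $R$. The upper and lower bounds match up to constants. This rate is not the sum of an oracle rate and a remainder. A remainder that is negligible next to the oracle rate can slow every valid audit by a factor $\log k/\log\log k$. For $n\ge k\log k$, the oracle rate is attainable in the worst case exactly when $R$ is smaller than $r$ by a power of $k$.

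## 1 Introduction

An auditor who finds that a credit score is miscalibrated among approved applicants can expect the reply that rejected applicants would have behaved differently. Sensitivity analysis limits how different they may be. The auditor must then show that no confounding within those limits explains the finding.

Rambachan, Coston and Kennedy (2022), henceforth RCK, provide such audits for one performance measure at a time, such as calibration in a given bin or a difference in true positive rates. The definitions behind these measures restrict every level of the score at once. This paper determines how well the definitions themselves can be audited, and how accurate the nuisance estimates must be.

### 1.1 Setting and background

We observe $n$ independent copies of $(X,D,Y)$. The decision $D$ is binary, and $Y$ equals the binary potential outcome $Y(1)$ when $D=1$. Let $\pi(x)=\mathbb P(D=1\mid X=x)$ and $\mu(x)=\mathbb P(Y=1\mid D=1,X=x)$.

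We use RCK's mean outcome sensitivity model (MOSM) with nonparametric outcome regression bounds. For fixed $0<\underline\Gamma<\overline\Gamma$, it requires

$$\underline\Gamma\mu(x)\le \mathbb P(Y(1)=1\mid D=0,X=x)\le\overline\Gamma\mu(x).$$

The target regression $\mu^*(x)=\mathbb P(Y(1)=1\mid X=x)$ may then be any function between

$$\underline\mu=\mu\{\pi+\underline\Gamma(1-\pi)\}\quad\text{and}\quad\overline\mu=\mu\{\pi+\overline\Gamma(1-\pi)\}.$$

RCK's guarantees add an oracle error to a doubly robust remainder. For audits, the error is $O_{\mathbb P}(n^{-1/2}+\|\hat\mu-\mu\|\|\hat\pi-\pi\|)$ (their Theorems 3 and 4 and Proposition 5.1). Under such a guarantee, estimating the nuisance functions costs nothing once the remainder is of smaller order than the oracle error.

### 1.2 Contributions

For a score with $k$ levels and a remainder at most $R$, define

$$\ell=\log k,\qquad r=\sqrt{\frac{k}{n\ell}},\qquad \Lambda=\log\Big(e+\frac rR\Big),\qquad \varepsilon_n=R+r^2+\frac{r}{\min\{\ell,\Lambda\}},\tag{1}$$

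with $\Lambda=\infty$ when $R=0$. Our results hold under Assumption 2.1 for all sufficiently large $k$.

First, we construct an audit that detects violations of order $\varepsilon_n$, given the bound $R$ (Theorem 1). It applies to every score and assumes nothing about the probabilities of its levels. The audit uses a polynomial that overstates violations by a factor of order $4^b$ in exchange for a $b$-fold gain in resolution. It also overstates nuisance bias, which limits $b$ to order $\log(e+r/R)$.

Second, we show that no audit has a better worst-case rate, for any $n$ or $R$ (Theorem 2). The logarithmic dependence on $R$ is therefore a property of the problem, and no guarantee of the form "oracle rate plus remainder" can hold (Corollary 1).

Third, we compare with two neighbouring problems for calibration. The remainder is additive when the task is to estimate the sharp bound. And when $R=0$, a fixed small violation can be detected from $O(k^{2/3})$ observations under unconfoundedness, but requires order $k/\log k$ for any fixed $\underline\Gamma<\overline\Gamma$.

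### 1.3 Related work

Bounds on scalar performance and fairness measures are studied by RCK, by the later version of their paper (Rambachan, Coston and Kennedy, 2024), and by Kallus and Zhou (2019) and Byun et al. (2024). We treat the nuisance estimates as black boxes, following Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024). Those papers establish additive minimax rates for smooth functionals. We borrow their device of hiding a bias in correlated fluctuations of the nuisance functions, which is also central to Robins et al. (2009).

Our null hypothesis consists of many inequalities. Juditsky and Nemirovski (2002) showed by moment matching that such hypotheses can be nearly as hard to test as the signal is to estimate. For the Gaussian orthant, Blanchard, Carpentier and Gutzeit (2018) place the Euclidean separation rate between $\sqrt{k/(n\log^3k)}$ and $\sqrt{k/n}$. Our lower bound $r/\ell$ is the analogue of theirs. Daskalakis, Kamath and Wright (2018) obtain a $k/\log k$ lower bound for two-sample testing with $\chi^2$ tolerance.

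Nuisance error plays the role of tolerance in the sense of Canonne et al. (2022) and Kania et al. (2025). They enlarge an equality hypothesis and obtain rates that depend polynomially on the tolerance, up to logarithmic factors. Here the enlarged hypothesis is a system of inequalities. The resulting term $r/\Lambda$, with matching bounds at all sample sizes and with unknown level probabilities, is our main new result.

The method of unbiased polynomial estimation paired with moment matching is due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Wu and Yang (2019) use Chebyshev polynomials in this way for support size. We take localization by a pilot sample and the factorization $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ from Jiao, Han and Weissman (2018).

## 2 Compatibility audits under the mean outcome sensitivity model

The risk score $s(X)$ takes values $s_1,\dots,s_k\in[0,1]$, and $S\in\{1,\dots,k\}$ denotes its level. The features include a binary attribute $G$.

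**Example (Consumer lending).** Let $s(X)$ be a reported default probability, $D$ loan approval, and $Y(1)$ default. Take $\underline\Gamma=1$ and $\overline\Gamma=2$. The audit asks whether the score could be calibrated if rejected applicants default between one and two times as often as comparable approved applicants. ▲

**Notation:** We write $x_+=\max\{x,0\}$ and use $\|\cdot\|$ for the $L_2(\mathbb P)$-norm. $T_b$ is the Chebyshev polynomial of degree $b$. Constants $c,C,k_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\underline\Gamma$, $\overline\Gamma$ and the constant $\eta$ below.

**Assumption 2.1.** Fix $\eta>0$. The first-stage estimates $\hat\mu:\mathcal X\to[0,1]$ and $\hat\pi:\mathcal X\to[\eta,1]$ are fixed functions, for example fitted on a separate sample. The data distribution belongs to the class $\mathcal P(R)$ of laws such that

1. $\pi\ge\eta$, $\overline\Gamma\mu\le1$, and $\mathbb E[1\{G=g\}\underline\mu(X)]\ge\eta$ for $g=0,1$;
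2. $\|\hat\mu-\mu\|\,\|\hat\pi-\pi\|\le R$.

The condition $\overline\Gamma\mu\le 1$ ensures that the MOSM only allows valid probabilities. We call $R=0$ the oracle case. It includes a known propensity score.

### 2.1 Sharp lower bounds on the violations

The smallest calibration error and the smallest departure from equality of opportunity allowed by the MOSM are

$$V_{\rm cal}=\min_{\underline\mu\le\mu^*\le\overline\mu}\ \sum_{j}\big|\mathbb E[1\{S=j\}(Y(1)-s_j)]\big|,\qquad V_{\rm eo}=\min_{\underline\mu\le\mu^*\le\overline\mu}\mathrm{TV}(Q_0,Q_1),$$

where $Q_g$ is the law of $S$ given $Y(1)=1$ and $G=g$. Let $V$ denote either quantity. The property is compatible with the MOSM exactly when $V=0$.

For $\omega\in[0,1]$, define

$$\begin{aligned}
\text{calibration:}\quad& f^1_\omega=\underline\mu-s, && f^2_\omega=s-\overline\mu,\\
\text{equality of opportunity:}\quad& f^1_\omega=\omega G\underline\mu-(1-\omega)(1-G)\overline\mu, && f^2_\omega=(1-\omega)(1-G)\underline\mu-\omega G\overline\mu,
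\end{aligned}$$

and set

$$F(\omega)=\sum_{\iota=1}^2\sum_{j=1}^k\big(\mathbb E[1\{S=j\}f^\iota_\omega(X)]\big)_+.\tag{2}$$

**Lemma 2.1.** *Under Assumption 2.1, $\frac\eta2V\le\min_\omega F(\omega)\le V$. For calibration, $F\equiv V$.*

### 2.2 The detection radius

A possibly randomized test is *valid* if it rejects with probability at most $0.1$ under every law in $\mathcal P(R)$ with $V=0$. The *detection radius* $\varepsilon^*(R)$ is the infimum of those $\varepsilon$ for which some valid test rejects with probability at least $0.9$ under every law in $\mathcal P(R)$ with $V\ge\varepsilon$. It is nonincreasing in $n$. It is at most one because $V\le1$.

## 3 Robust audits based on one-sided polynomials

### 3.1 Pseudo-outcomes and polynomial estimators

We start from RCK's pseudo-outcomes, which can be written as

$$\psi_\Gamma=DY+\Gamma\Big\{\hat\mu(X)+\frac{D\,(Y-\hat\mu(X))}{\hat\pi(X)}-DY\Big\}.$$

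Their conditional mean is $\mu\{\pi+\Gamma(1-\pi)\}+\Gamma(\pi-\hat\pi)(\mu-\hat\mu)/\hat\pi$.

Let $\psi^\iota_\omega$ be $f^\iota_\omega$ with $(\psi_{\underline\Gamma},\psi_{\overline\Gamma})$ in place of $(\underline\mu,\overline\mu)$. It is affine in $\omega$ and bounded in absolute value by a known constant $M$. Let $\tilde F$ be (2) computed with $\psi^\iota_\omega$. By the Cauchy–Schwarz inequality,

$$\sup_\omega|\tilde F(\omega)-F(\omega)|\le CR.\tag{3}$$

The sample analogue of $\tilde F$ has error $O_{\mathbb P}(\sqrt{k/n})$. To do better, we replace the positive part by a polynomial, which can be estimated without bias.

**Lemma 3.1.** *For every integer $b\ge1$ and odd $d\ge1$, there is a polynomial $\Phi(p,q)$ of total degree at most $2bd$ such that, on $[0,1]^2$, $|\Phi|\le2\cdot4^b$ and*

$$(p-q)_+-C\,E(p,q)\le\Phi(p,q)\le2\cdot4^b(p-q)_+,\qquad E(p,q)=\frac{\sqrt{p+q}}{b^2d}+\frac1{b^2d^2}.$$

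*If $b=1$, then also $|\Phi-2(p-q)_+|\le C\,E(p,q)$.*

At a fixed degree, increasing $b$ reduces the first term of $E$ in proportion to $1/b$. The next result turns this into an estimator.

**Proposition 3.1.** *Let $p_j,q_j\ge0$ satisfy $\sum_{j\le k}(p_j+q_j)\le1$, and let $\Theta=\sum_j(p_j-q_j)_+$. Suppose we observe two independent arrays of independent Poisson counts with means $Np_j$ and $Nq_j$, where $N=n/8$. There is $c_0>0$ such that, for $k\ge k_0$ and every integer $1\le b\le c_0\ell$, some statistic $\hat\Theta$ satisfies*

$$\Theta-C(r^2+r/b)\le\hat\Theta\le2\cdot4^b\,\Theta+C(r^2+r/b)$$

*with probability at least $1-k^{-1/2}$. If $b=1$, then on the same event $|\hat\Theta-2\Theta|\le C(r^2+r)$.*

### 3.2 Detection radius of the audit

**Algorithm 1: Compatibility audit.**

1. Set $b=\max\{1,\lfloor c_1\min(\ell,\Lambda)\rfloor\}$ with $c_1=\min\{c_0,1/16\}$. Set $K=\lceil k^{1/4}\rceil$ and $e_0=C\sqrt{k/n}$.
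2. On the first half of the data, compute the sample analogue $\hat F$ of $\tilde F$. Place $K+1$ equally spaced points, including the endpoints, on the interval $I=\{\omega:\hat F(\omega)\le\min\hat F+2e_0\}$.
3. From the second half, take two disjoint subsamples with independent $\mathrm{Poisson}(n/8)$ sizes. Accept if there are too few observations.
4. For each grid point $\omega$ and each $\iota$, replace every $\psi^\iota_\omega$ by an independent random sign with mean $\psi_\omega^\iota/M$. Count the positive and negative signs at each level, and compute $\hat\Theta^\iota_\omega$ from Proposition 3.1.
5. Reject if $\min_\omega M(\hat\Theta^1_\omega+\hat\Theta^2_\omega)>C\varepsilon_n$.

**Theorem 1.** *Suppose Assumption 2.1 holds and $k\ge k_0$. For both properties, every score with $k$ levels, every first stage, and all $n\ge1$ and $R\ge0$,*

$$\varepsilon^*(R)\le C\min\{1,\varepsilon_n\}.$$

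*When $r\le1$, Algorithm 1 is valid and has power at least $0.9$ whenever $V\ge C\varepsilon_n$.*

Theorem 1 improves the plug-in guarantee $R+\sqrt{k/n}$ by a factor of up to $\log^{3/2}k$. The search over $\omega$ accounts for the unknown ratio of the two groups' base rates and does not affect the rate.

## 4 Lower bounds for robust audits

### 4.1 Optimality of the detection radius

**Theorem 2.** *Let $\mathcal X=\{1,\dots,k\}\times\{0,1\}\times[0,1]$, with $S$ and $G$ as the first two coordinates, and let $k\ge k_0$. Put $\rho=(1+\overline\Gamma)/(1+\underline\Gamma)$ and suppose*

$$2\rho\eta\le s_j\le\frac1{4\max\{1,\overline\Gamma\}}\quad\text{for all }j.$$

*For each of the two properties there is a first stage, not depending on $n$ or $R$, such that under Assumption 2.1 and for all $n\ge1$ and $R\ge0$,*

$$\varepsilon^*(R)\ge c\min\{1,\varepsilon_n\}.$$

The term $r/\Lambda$ arises from two sources of error acting together. Sampling noise can make a violation of size $r/b$ look like one of size $re^{-3b}$. Nuisance error can then make that much smaller violation look like none.

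**Corollary 1.** *In the setting of Theorem 2, let $k\to\infty$ with $n\ge k\log k$.*

1. *The oracle radius is $\varepsilon^*(0)\asymp r/\ell$.*
2. *$\varepsilon^*(R)=O(\varepsilon^*(0))$ if and only if $R=O(rk^{-a})$ for some $a>0$.*
3. *If $R=r/\ell^{A}$ for a fixed $A>1$, then $R=o(\varepsilon^*(0))$, yet $\varepsilon^*(R)/\varepsilon^*(0)$ has order $\log k/\log\log k$.*

The corollary follows by substitution in (1), since $r^2\le r/\ell$ in this range. RCK's condition $R=o(n^{-1/2})$ is enough for part 2, because $r\sqrt n=\sqrt{k/\ell}$. The more general principle that the remainder need only be smaller than the oracle rate fails, by part 3.

### 4.2 Connections to estimation and to unconfounded audits

**Proposition 4.1.** *Suppose Assumption 2.1 holds and $k\ge k_0$. Then $V_{\rm cal}$ can be estimated within $C\min\{1,R+r\}$ with probability at least $0.9$, uniformly over $\mathcal P(R)$. In the setting of Theorem 2, no estimator achieves $c\min\{1,R+r\}$.*

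This adapts the rate of Jiao, Han and Weissman (2018) for $L_1$ distances. Refuting calibration can thus be easier than estimating the sharp bound by a factor of up to $\log k$. The ratio $r/R$ determines how much of that advantage remains.

For comparison, suppose $\underline\Gamma=\overline\Gamma=1$ and $R=0$. Round $\psi_1-s$ to a random sign $B$ as in Algorithm 1. The laws of $(S,B)$ and $(S,-B)$ are then at total variation distance $V_{\rm cal}/M$. Chan et al. (2014) show that $O(k^{2/3}\varepsilon^{-4/3}+k^{1/2}\varepsilon^{-2})$ observations suffice to distinguish equal laws on $2k$ points from laws at distance $\varepsilon$.

For any fixed $\underline\Gamma<\overline\Gamma$ and small enough $\varepsilon$, Theorems 1 and 2 instead give the worst-case oracle sample size

$$n\asymp\frac{k}{\varepsilon\log k}+\frac{k}{\varepsilon^2\log^3k}.$$

## 5 Conclusion

We determined, up to constants, the worst-case detection radius for calibration and equality of opportunity under the MOSM with outcome regression bounds. RCK's pseudo-outcomes are sufficient to attain it, but their additive form of guarantee does not carry over.

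The results concern scores with many levels, and we have not optimized the constants. The audit needs a bound on the remainder. We also keep $\underline\Gamma$ and $\overline\Gamma$ fixed, so the transition to the unconfounded rate as they merge is not covered.

## A Omitted Proofs

### A.1 Proof of Lemma 2.1

Let $\theta_{gj}=\mathbb E[1\{G=g,S=j\}\mu^*(X)]$. As $\mu^*$ varies, these numbers range independently over the intervals obtained by substituting $\underline\mu$ and $\overline\mu$. Minimizing level by level gives $F\equiv V$ for calibration. For equality of opportunity it gives

$$F(\omega)=\min_\theta\|\omega\theta_1-(1-\omega)\theta_0\|_1.$$

Here $\theta_g=|\theta_g|Q_g$ with total mass $|\theta_g|\in[\eta,1]$. The vector inside the norm is $\alpha Q_1-\beta Q_0$, where $\alpha=\omega|\theta_1|$ and $\beta=(1-\omega)|\theta_0|$.

Choosing $\omega=|\theta_0|/(|\theta_0|+|\theta_1|)$ gives $\alpha=\beta\le1/2$, so $\min F\le V$. For any $\omega$,

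$$\max\{\alpha,\beta\}\|Q_1-Q_0\|_1\le\|\alpha Q_1-\beta Q_0\|_1+|\alpha-\beta|\le2\|\alpha Q_1-\beta Q_0\|_1.$$

Since $\max\{\alpha,\beta\}\ge\eta/2$, this gives $F(\omega)\ge\eta V/2$. □

### A.2 Proof of Lemma 3.1

**Approximating the sign in one variable.** For odd $d$, $|T_d(y)|=|\sin(d\arcsin y)|$. The even polynomial $J(y)=(T_d(y)/(dy))^2$ therefore satisfies $J(y)\le\min\{1,(dy)^{-2}\}$ on $[0,1]$ and $J\ge4/\pi^2$ on $[0,1/d]$. In particular, $\int_0^1J\asymp1/d$.

Set $h(x)=\int_0^xJ\big/\int_0^1J$. This is an odd increasing polynomial of degree $2d-1$, and for $0<x\le1$,

$$c\min\{1,dx\}\le h(x)\le1,\qquad 1-h(x)\le C\min\{1,(dx)^{-1}\}.$$

**Two variables.** Put $x=(\sqrt p-\sqrt q)/2$ and $y=(\sqrt p+\sqrt q)/2$, so that $|x|\le y\le1$ and $p-q=4xy$. Let $H=h(x)h(y)$.

Changing the sign of $\sqrt q$ swaps $x$ and $y$. Changing the sign of $\sqrt p$ sends $(x,y)$ to $(-y,-x)$. Neither changes $H$, so $H$ is a polynomial in $(p,q)$ of total degree at most $2d-1$. It has the sign of $p-q$, and $|H|\le1$.

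Using $1-|H|\le(1-h(|x|))+(1-h(y))$, we obtain for $p\ne q$

$$|p-q|\frac{1-|H|}{|H|}\le C\,\frac{|x|\min\{1,(d|x|)^{-1}\}}{\min\{1,d|x|\}}\cdot\frac{y}{\min\{1,dy\}}=\frac Cd\max\Big\{y,\frac1d\Big\}\le Cb^2E(p,q).\tag{4}$$

**Amplification.** Define

$$U_b(z)=\frac{T_b(1+z)-1}{b^2z},\qquad\Phi=(p-q)(1+H)\,U_b(H).$$

The degree of $\Phi$ is at most $1+b(2d-1)\le2bd$.

On $[1,2]$, $T_b$ is convex, with $T_b'(1)=b^2$ and $T_b(2)\le4^b$. Hence $1\le U_b\le4^b$ on $[0,1]$. For $p\ge q$ this gives $p-q\le\Phi\le2\cdot4^b(p-q)$.

On $[-1,1]$ we have $|T_b|\le1$ and $|T_b'|\le b^2$. Hence $0\le U_b(z)\le\min\{1,2/(b^2|z|)\}$ on $[-1,0)$. For $p<q$, this and (4) give $-\min\{1,CE\}\le\Phi\le0$.

Finally, $U_1\equiv1$. So for $b=1$ we have $|\Phi-2(p-q)_+|=|p-q|(1-|H|)$, which is at most $CE$ by (4). □

### A.3 Proof of Proposition 3.1

Let $d$ be the largest odd integer with $bd\le c_0\ell$. Then $bd\ge c_0\ell/3$. Take $\Phi$ from Lemma 3.1.

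**Localization.** Let $\tilde p_j,\tilde q_j$ be the counts in the first array divided by $N$, and put $w=\sqrt{2\ell/N}$. For $Z\sim\mathrm{Poisson}(\lambda)$, Chernoff's bound and the inequality $z\log(z/\lambda)-z+\lambda\ge(\sqrt z-\sqrt\lambda)^2$ give

$$\mathbb P(|\sqrt Z-\sqrt\lambda|\ge t)\le2e^{-t^2}.$$

So with probability at least $1-4/k$, every $\sqrt{\tilde p_j}$ and $\sqrt{\tilde q_j}$ is within $w$ of its population value. Condition on a first array with this property.

Drop the index $j$, and set $\tilde x=\sqrt{\tilde p}-\sqrt{\tilde q}$ and $\tilde y=\sqrt{\tilde p}+\sqrt{\tilde q}$. Choose a polynomial $f$ for this level as follows.

1. If $\tilde x<-2w$, then $p<q$. Set $f=0$.
2. If $\tilde x>2w$, then $p>q$. Set $f=2(p-q)$.
3. If $|\tilde x|\le2w$ and $\tilde y\le4w$, then $p,q\le W:=25w^2$. Set $f=W\Phi(p/W,q/W)$.
4. If $|\tilde x|\le2w$ and $\tilde y>4w$, then $\sqrt p+\sqrt q\in[\tilde y/2,3\tilde y/2]$ and $|p-q|\le W:=6w\tilde y\lesssim w\sqrt{p+q}$. Set
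$$f=W\Phi\Big(\frac12+\frac{p-q}{2W},\ \frac12-\frac{p-q}{2W}\Big).$$

Estimate $f$ without bias from the second array, replacing each power $p^i$ by the $i$th falling factorial of the count divided by $N^i$, and likewise for $q$. Call the estimate $\hat f$, and let $\hat\Theta=\sum_j\hat f_j$.

**Mean.** In all four cases, Lemma 3.1 and $b\le c_0\ell$ give

$$(p-q)_+-C\Big(\frac{w\sqrt{p+q}}{b\ell}+\frac{w^2}{\ell^2}\Big)\le f\le2\cdot4^b(p-q)_+.$$

When $b=1$, the same error term bounds $|f-2(p-q)_+|$. Since $\sum_j\sqrt{p_j+q_j}\le\sqrt k$, the error terms sum to at most $C(r/b+r^2)$.

**Variance.** Expanding $\hat f$ in Charlier polynomials, the orthogonal polynomials of the Poisson law, gives

$$\mathrm{Var}(\hat f)=\sum_{\alpha\ne(0,0)}\frac{(\partial^\alpha f)^2}{\alpha!}\Big(\frac pN\Big)^{\alpha_1}\Big(\frac qN\Big)^{\alpha_2}.$$

By the Bernstein–Walsh inequality, a polynomial of degree $m$ bounded by one on $[0,1]$ is bounded by $7^m$ within complex distance one of $[0,1]$. In cases 3 and 4, moving $p$ and $q$ by complex numbers of modulus at most $W$ moves each argument of $\Phi$ by at most one. Applying the inequality in each variable, and then Cauchy's estimate, gives

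$$|\partial^\alpha f|\le\alpha!\,W^{1-|\alpha|}e^{Cbd}$$

with an absolute constant $C$. In both cases $\max\{p,q\}/(NW^2)\le1/\ell$. Only terms with $|\alpha|\le2bd\le\ell$ contribute, and for them $\alpha!\le\ell^{|\alpha|}$. Thus, for $c_0$ small enough and $k\ge k_0$,

$$\mathrm{Var}(\hat f)\le W^2e^{2Cbd}(2bd+1)^2\le k^{1/4}W^2.$$

Over the levels in cases 3 and 4, $\sum_jW_j^2\lesssim kw^4+w^2$. The levels in case 2 contribute total variance at most $4/N$. By independence across levels,

$$\mathrm{Var}(\hat\Theta)\lesssim k^{1/4}(kw^4+w^2)\lesssim k^{-3/4}\ell^4(r^2+r/\ell)^2.$$

By Chebyshev's inequality, $\hat\Theta$ is within $r^2+r/\ell$ of its conditional mean except with probability $Ck^{-3/4}\ell^4$. Together with $4/k$, this is at most $k^{-1/2}$ for $k\ge k_0$. □

### A.4 Proof of Theorem 1

Since $\varepsilon^*\le1$, we may assume $r\le1$. Then $n\ge k/\ell$ is large.

**The grid.** Because $\psi^\iota_\omega$ is affine in $\omega$, $\sup_\omega|\hat F-\tilde F|$ is at most the sum of the absolute errors of the sample means at $\omega=0$ and $\omega=1$. That sum has expectation at most $C\sum_j\sqrt{\mathbb P(S=j)/n}\le C\sqrt{k/n}$. With a large enough constant in $e_0$, we have $\sup|\hat F-\tilde F|\le e_0$ with probability at least $0.99$.

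On this event, $I$ contains a minimizer $\omega^*$ of $\tilde F$, and $\tilde F\le\min\tilde F+4e_0$ on $I$. Moving from $\omega^*$ toward the farther endpoint of $I$, we reach a grid point within a fraction $2/K$ of the distance. Since $\tilde F$ is convex, at that point

$$\tilde F\le\min\tilde F+8e_0/K\le\min\tilde F+Crk^{-1/8}.$$

**The statistic.** Imagine that the second half of the sample is unlimited. This changes the output with probability $O(1/n)$. Given the first half, the counts for each $(\omega,\iota)$ then have the form required by Proposition 3.1, with

$$p_j-q_j=\mathbb E[1\{S=j\}\psi_\omega^\iota]/M.$$

Apply the proposition to all $2(K+1)$ pairs and use (3). For $k\ge k_0$, with probability at least $0.9$ the statistic $\hat T$ in step 5 satisfies

$$\min F-C(R+r^2+r/b)\le\hat T\le C4^b\big(\min F+R+rk^{-1/8}\big)+C(r^2+r/b).$$

Our choice of $b$ gives $b\asymp\min\{\ell,\Lambda\}$ and $4^b\le4\min\{k,\,e+r/R\}^{1/10}$. Consequently

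$$4^brk^{-1/8}\lesssim r/\ell\qquad\text{and}\qquad4^bR\lesssim R+r/\Lambda.$$

If $V=0$, then $\min F=0$ and $\hat T\le C\varepsilon_n$. Use this constant in step 5. In general, Lemma 2.1 gives $\hat T\ge\eta V/2-C\varepsilon_n$, which exceeds the threshold once $V$ is a large enough multiple of $\varepsilon_n$. □

### A.5 Proof of Theorem 2

It suffices to treat $r\le1$. The case $r>1$ follows by monotonicity from $n=\lceil k/\ell\rceil$, where $r^2\ge1/2$.

**Step 1: a family of laws.** Write $X=(S,G,U)$, $\gamma_-=(1+\underline\Gamma)/2$ and $\gamma_+=(1+\overline\Gamma)/2$. When $\pi=1/2$, we have $\underline\mu=\gamma_-\mu$ and $\overline\mu=\gamma_+\mu$. A *cell* is a value $(j,g)$ of $(S,G)$.

Set $\hat\pi=1/2$. For calibration, set $\hat\mu=s/\gamma_-$ everywhere. For equality of opportunity, set $\hat\mu=s/\gamma_+$ on the cell $(k,1)$ and on the cells $(j,0)$ with $j<k$, and set $\hat\mu=s/\gamma_-$ elsewhere. In both cases $c\le\hat\mu\le1/(2\max\{1,\overline\Gamma\})$.

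Let $\kappa=\min\{1/8,\ 1-1/\rho,\ \underline\Gamma/(8\gamma_-)\}$. Take weights $m_j>0$ and tilts $|t_j|\le\kappa$ for $j<k$. Put $m_k=1$ and $|m|=\sum_{j\le k}m_j$. Define $\mathbb P_{m,t}$ as follows:

- $S$, $G$ and $U$ are independent, with $\mathbb P(S=j)=m_j/|m|$ and $G,U$ uniform.
- $\pi=1/2$, and $Y=0$ when $D=0$.
- $\mu=\hat\mu(1+t_j)$ on the cells $(j,1)$ with $j<k$, and $\mu=\hat\mu$ elsewhere.

Under this law $\underline\mu\ge s/\rho\ge2\eta$ and $\overline\mu\ge s$. It belongs to $\mathcal P(0)$, and hence to every $\mathcal P(R)$. Write

$$\tau=\sum_{j<k}m_j(t_j)_+,\qquad\bar\tau=\sum_{j<k}m_j|t_j|.$$

**Step 2: the violation.** We claim that under $\mathbb P_{m,t}$,

$$V\ge\frac{\eta\tau}{4|m|^2}.\tag{5}$$

For calibration this follows from the exact formula

$$V_{\rm cal}=\frac1{2|m|}\sum_{j<k}m_js_j(t_j)_+.\tag{6}$$

For equality of opportunity, put $z=(1-2\omega)_+$. Keep only the terms of (2) with $\iota=1,\ j<k$ and with $\iota=2,\ j=k$. Since $s_j\ge2\eta$,

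$$2|m|F(\omega)\ge\sum_{j<k}m_js_j(\omega t_j-z)_++s_kz\ge2\eta\big\{(\omega\tau-z|m|)_++z\big\}.$$

The expression in braces is at least $\omega\tau/|m|$. If $\omega<1/4$, it is also at least $1/2\ge\tau/(2|m|)$. So it is always at least $\tau/(4|m|)$, and (5) follows from Lemma 2.1.

**Step 3: hiding a violation in the nuisance functions.** We claim that there is $C_1$ such that

$$C_1\sqrt{\tau\bar\tau}\le R\quad\Longrightarrow\quad\text{every valid test rejects under }\mathbb P_{m,t}\text{ with probability at most }0.1.\tag{7}$$

Divide $[0,1]$ into $B$ equal intervals. Let $\chi(u)$ equal an independent uniform sign on the left half of each interval, and the opposite sign on the right half. Set

$$\alpha_j=\sqrt{\gamma_-(t_j)_+/(2\underline\Gamma)}\le1/4.$$

On each cell $(j,1)$ with $j<k$, replace the nuisance functions by

$$\pi=\tfrac12+\alpha_j\chi(U),\qquad\mu=\hat\mu\,\{1+t_j-2\alpha_j^2+\alpha_j\chi(U)\}.$$

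Then $\pi\in[1/4,3/4]$ and $\mu/\hat\mu\in[1/2,3/2]$. Averaging over the value of $\chi(U)$ returns $\pi$ to $1/2$ and $\pi\mu$ to $\hat\mu(1+t_j)/2$.

If the $n$ observed values of $U$ lie in distinct intervals, their signs are independent. So the mixture over $\chi$ of the $n$-sample laws is within total variation $n^2/B$ of $\mathbb P_{m,t}^{\otimes n}$.

Now fix $\chi$. Since $\underline\mu=(1-\underline\Gamma)\pi\mu+\underline\Gamma\mu$, the average of $\underline\mu$ over a cell $(j,1)$ with $t_j>0$ is

$$\hat\mu\{\gamma_-(1+t_j)-2\underline\Gamma\alpha_j^2\}=\gamma_-\hat\mu=s_j.$$

Take $\mu^*=\underline\mu$ on those cells. On all other cells $\underline\mu\le s\le\overline\mu$, so we may take $\mu^*=s$. Then $\mathbb E[Y(1)\mid S,G]=s$. As $S$ and $G$ are independent, both properties hold and $V=0$.

Condition 1 of Assumption 2.1 holds by the bounds above, because every cell average of $\underline\mu$ is at least $2\eta$. Also $\|\pi-\hat\pi\|^2\lesssim\tau$ and $\|\mu-\hat\mu\|^2\lesssim\bar\tau$, which gives condition 2 for a suitable $C_1$. Letting $B\to\infty$ proves (7).

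Taking $m_j=1/k$ and $t_j=\min\{\kappa,R/C_1\}$ for $j<k$ in (5) and (7) already gives

$$\varepsilon^*(R)\gtrsim\min\{1,R\}.\tag{8}$$

**Step 4: indistinguishable priors.** Put $v=r\ell$ and $\lambda=n/k$, so that $\lambda v^2=\ell$. Consider two priors under which the pairs $(A_j,\xi_j)$, $j<k$, are i.i.d. with

$$A_j\ge\max\{1,|\xi_j|\},\qquad|A_j-2|\le v+v^2,\qquad|\xi_j|\le v+v^2.\tag{9}$$

Set $m_j=A_j/k$ and $t_j=\kappa\xi_j/A_j$. Then $\tau=\frac\kappa k\sum_j(\xi_j)_+$ and $\bar\tau=\frac\kappa k\sum_j|\xi_j|$.

We claim that there is an integer $L_0$, with $\ell\le L_0\le C\ell$, that has the following property. If the two laws of $(A_j,\xi_j)$ have the same moments up to total degree $L_0$, then the average rejection probabilities of any test under the two priors differ by at most $0.1$.

To see this, draw a $\mathrm{Poisson}(2n|m|)$ number of observations. Except with probability $2/n$ there are at least $n$, and the test can be applied to the first $n$. The counts of $(S,G,D,Y)$ are sufficient and are independent across levels. Level $k$ has the same law under both priors.

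At a level $j<k$ there are six counts, with conditional means $\lambda_i=\lambda(a_iA_j+a_i'\xi_j)$, where $c\le a_i\le1$ and $|a_i'|\le1$. Put $\lambda_i^\circ=2\lambda a_i+\ell$. By (9),

$$|\lambda_i-\lambda_i^\circ|\le2\sqrt{\lambda\ell}+3\ell,\qquad\text{so}\qquad\sum_i\frac{(\lambda_i-\lambda_i^\circ)^2}{\lambda_i^\circ}\le C_2\ell.$$

Take $L_0=\lceil(e^2C_2+4)\ell\rceil$. Lemma B.2 bounds the total variation distance at each level by $k^{-2}$. The rejection probabilities therefore differ by at most $1/k+4/n\le0.1$. From now on let $L=2L_0$.

We use the claim as follows. Suppose the hypothesis of (7) holds with probability at least $0.9$ under prior 0, and $V\ge\varepsilon$ holds with probability at least $0.9$ under prior 1. A valid test then has average rejection probability at most $0.2$ under prior 0, and so at most $0.3$ under prior 1. Power $0.9$ on $\{V\ge\varepsilon\}$ would require at least $0.81$. Hence $\varepsilon^*(R)\ge\varepsilon$.

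**Step 5: the terms $r^2$ and $r/\ell$.** Under prior $i$, draw $x_j$ from the law $\nu_i$ of Lemma B.1(a). Set $\xi_j=(v+v^2)x_j$ and $A_j=2-\xi_j$. Since $v\le\ell\le L/2$, we have $\xi_j\le1$, and (9) holds. The required moments agree.

Under prior 0, $\tau=0$. Under prior 1, $\mathbb E|\xi_j|\lesssim1$, and each $\xi_j$ is at least $(v+v^2)/(9L^2)$ with probability at least $c$. By Markov's and Chebyshev's inequalities, with probability at least $0.9$,

$$|m|\lesssim1\qquad\text{and}\qquad\tau\gtrsim(v+v^2)/L^2\asymp r/\ell+r^2.$$

By (5) and Step 4,

$$\varepsilon^*(R)\gtrsim r^2+r/\ell.\tag{10}$$

**Step 6: the term $r/\Lambda$.** If $\Lambda\ge\min\{\ell,1/r\}$, this term is already covered by (10). Suppose otherwise.

For an integer $1\le b\le L$, draw $x_j$ from the laws of Lemma B.1(b). Set $\xi_j=vx_j$ and $A_j=2+\xi_j^2$. Then (9) holds, and the moments agree up to total degree $L/2=L_0$. Since $v/L\asymp r$, Markov's and Chebyshev's inequalities show that each of the following holds with probability at least $0.9$, with constants independent of $b$:

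$$\begin{aligned}&\text{prior 0:}&&\tau\lesssim re^{-3b},\quad\bar\tau\lesssim rb;\\&\text{prior 1:}&&\tau\gtrsim r/b,\quad|m|\lesssim1+r^2b^2.\end{aligned}\tag{11}$$

On the first event, $C_1\sqrt{\tau\bar\tau}\le C_3re^{-b}$ for some $C_3\ge1$. Choose $b=\lceil\Lambda+\log C_3\rceil$, so that the hypothesis of (7) holds. Then $b\asymp\Lambda$. Moreover, $b\le L$ for $k\ge k_0$ because $\Lambda<\ell$, and $rb\lesssim1$ because $\Lambda<1/r$.

On the second event, (5) gives $V\gtrsim r/\Lambda$. Step 4 yields $\varepsilon^*(R)\gtrsim r/\Lambda$. Together with (8) and (10), this proves the theorem. □

### A.6 Proof of Proposition 4.1

As before, assume $r\le1$. For the upper bound, run steps 3 and 4 of Algorithm 1 with $b=1$ at a single $\omega$, and report $M(\hat\Theta^1_\omega+\hat\Theta^2_\omega)/2$. Proposition 3.1, inequality (3) and Lemma 2.1 bound the error by $C(R+r)$.

For the lower bound, an estimator with error $\varepsilon$ yields a valid test with power $0.9$ whenever $V>2\varepsilon$. So (8) gives $\varepsilon\gtrsim\min\{1,R\}$.

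Next use the priors of Step 6 with a constant $b$. By (6) and (11), $V\le Cre^{-3b}$ under prior 0 and $V\ge cr/b^3$ under prior 1, each with probability at least $0.9$. Fix $b$ so that the second bound is at least twice the first. An estimator with error less than half of this gap would give a test contradicting Step 4. Hence $\varepsilon\gtrsim r$. □

## B Auxiliary Lemmas

Part (a) of the next lemma is a version of the construction of Juditsky and Nemirovski (2002), with control of the first absolute moment as in Wu and Yang (2019). Part (b) is the counterpart of Lemma 3.1. It shows that allowing an exponentially small mass on the wrong side of zero increases the separation from $L^{-2}$ to $(Lb)^{-1}$.

**Lemma B.1.** *Let $1\le b\le L$ be integers. In each of the following cases there are probability laws $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $L$. The constants are absolute.*

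*(a) $\nu_0$ is supported on $[-1,0]$ and $\nu_1$ on $[-1,L^{-2}]$, with*

$$\nu_1\{x\ge1/(9L^2)\}\ge c,\qquad\int|x|\,d\nu_i\le C/L^2\quad(i=0,1).$$

*(b) The laws satisfy*

$$\int x_+\,d\nu_0\le e^{-3b}/L,\qquad\nu_1\{x\ge c/(Lb)\}\ge c,\qquad\int x^2\,d\nu_i\le2b^2/L^2\quad(i=0,1).$$

*Proof.* (a) For $-3L<i\le3L$, let $\vartheta_i=\pi i/(3L)$. Every trigonometric polynomial $g$ of degree less than $3L$ satisfies $\sum_i(-1)^ig(\vartheta_i)=0$. Define

$$w_i=\Big(\frac{\sin(L\vartheta_i/2)}{L\sin(\vartheta_i/2)}\Big)^4,\quad w_0=1,\qquad x_i=\sin^2(\vartheta_1/2)-\sin^2(\vartheta_i/2).$$

The weights are values of a trigonometric polynomial of degree $2L-2$, and the $x_i$ are values of one of degree one. Hence $\sum_i(-1)^iw_if(x_i)=0$ for every polynomial $f$ of degree at most $L$.

Let $\nu_1$ be proportional to $\sum_{i\text{ even}}w_i\delta_{x_i}$ and $\nu_0$ to $\sum_{i\text{ odd}}w_i\delta_{x_i}$. Taking $f=1$ shows that the normalizing constants are equal. They lie in $[1,C]$, because $w_i\le(3/|i|)^4$ for $i\ne0$.

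We have $x_i\in[-1,0]$ for $i\ne0$, and $1/(9L^2)\le x_0\le L^{-2}$. Also $|x_i|\le\max\{1,i^2\}/L^2$. These facts give all the claims in (a).

(b) Take the laws from (a) with $b$ in place of $L$, and scale them by $e^{-8}b/L$. Call the results $\nu_0',\nu_1'$, and put $\sigma=\nu_1'-\nu_0'$. This signed measure annihilates polynomials of degree at most $b$. We correct it to degree $L$.

Let $f$ be a real polynomial of degree at most $L$ with $|f(x)|\le1+L^2x^2$ on $[-1,1]$. The function

$$\zeta\mapsto\frac{e^{\mathrm iL\zeta}f(\sin\zeta)}{(L\zeta+\mathrm i)^2}$$

is analytic and bounded on the closed upper half-plane, since its numerator is a polynomial in $e^{\mathrm i\zeta}$. Its modulus is at most one on the real line, and hence on the half-plane by the Phragmén–Lindelöf principle. Using conjugation for the lower half-plane,

$$|f(\sin\zeta)|\le(1+L|\zeta|)^2e^{L|\zeta|}\le e^{3L|\zeta|}\qquad(\zeta\in\mathbb C).$$

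For complex $|z|\le1$ we have $|\arcsin z|\le\pi|z|/2$, so $|f(z)|\le e^{5L|z|}$. Cauchy's estimate on the circle $|z|=b/L$ bounds the $i$th coefficient of $f$ by $e^{5b}(L/b)^i$. Therefore

$$\Big|\int f\,d\sigma\Big|\le2e^{5b}\sum_{i>b}e^{-8i}\le e^{-3b}.$$

Apply the Hahn–Banach and Riesz representation theorems with the norm $\sup_{|x|\le1}|f(x)|/(1+L^2x^2)$. They give a signed measure $\sigma'$ on $[-1,1]$ that agrees with $\sigma$ on polynomials of degree at most $L$ and satisfies

$$\int(1+L^2x^2)\,d|\sigma'|\le e^{-3b}.$$

Let $\nu_0$ be proportional to $\nu_0'+\sigma'_+$ and $\nu_1$ to $\nu_1'+\sigma'_-$. These two measures differ by $\sigma-\sigma'$, so they have the same moments up to order $L$ and the same total mass, which lies in $[1,2]$.

The first inequality in (b) holds because $\nu_0'$ has no mass above zero and $|x|\le(1+L^2x^2)/L$. The second is inherited from $\nu_1'$. The third follows from the supports of $\nu_0',\nu_1'$ and the bound on $\sigma'$. □

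The last lemma is the standard comparison of Poisson mixtures with matching moments.

**Lemma B.2.** *Suppose two laws of a nonnegative random vector $(\lambda_i)$ have the same moments up to total degree $L_0$. Suppose that, for fixed $\lambda_i^\circ>0$, both are supported on $\sum_i(\lambda_i-\lambda_i^\circ)^2/\lambda_i^\circ\le L_0/e^2$. Then the corresponding mixtures of $\bigotimes_i\mathrm{Poisson}(\lambda_i)$ are within total variation $e^{-L_0/2}$.*

*Proof.* Put $z_i=(\lambda_i-\lambda_i^\circ)/\sqrt{\lambda_i^\circ}$. Under $\bigotimes_i\mathrm{Poisson}(\lambda_i^\circ)$, the inner product of the likelihood ratios at $z$ and $z'$ is $e^{\langle z,z'\rangle}$. Let $\sigma$ be the difference of the two laws of $z$. By the Cauchy–Schwarz inequality and the matching moments,

$$4\,\mathrm{TV}^2\le\iint e^{\langle z,z'\rangle}\,d\sigma(z)\,d\sigma(z')\le4\sum_{i>L_0}\frac{(L_0/e^2)^i}{i!}\le4\sum_{i>L_0}e^{-i}\le4e^{-L_0}.\qquad\square$$
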